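# Rapid linear stabilization of the Kuramoto–Sivashinsky equation from one end needs time-varying feedback when the anti-diffusion is uncertain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhan, Krstic and Shi locally stabilize the hinged Kuramoto–Sivashinsky equation at any rate through two inputs at one end. Their gains are computed from the spatially varying anti-diffusion coefficient. We ask whether one linear feedback can do this when the coefficient is only known to lie in a ball centered at zero. For proper time-invariant feedback the answer is no, even with full-state measurement, dynamics of any order and arbitrarily large gains. On a $C^m$ ball of radius $B\le1$, the common decay rate of the linearized closed loops cannot exceed $C_m(1+\log(1/B))^8$. On a sufficiently large $C^m$ ball, some linearized closed loop has an exponentially growing mode. The obstruction comes from the coupling of two spatial waves that decay at different rates. We then show that time variation removes it. For every bound on the coefficient and every rate, one linear periodic feedback from two boundary measurements locally stabilizes all the corresponding nonlinear plants at that rate.

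## 1. Introduction

### 1.1. Summary of results

We consider the Kuramoto–Sivashinsky (KS) plant of [1],
$$
\begin{gathered}
u_t+u_{xxxx}+(\lambda(x)u_x)_x+uu_x=0,\qquad 0<x<1,\\
u(1,t)=u_{xx}(1,t)=0,\qquad (u(0,t),u_{xx}(0,t))=U(t),
\end{gathered}\tag{1.1}
$$
with real $\lambda\in W^{1,\infty}(0,1)$. Write
$$
L_\lambda\phi=-\phi''''-(\lambda\phi')',\qquad \mathcal C\phi=(\phi'(1),\phi'''(1)),\qquad y(t)=\mathcal Cu(\cdot,t).
$$

The feedback in [1] has the form $U_i=\int_0^1h_iu\,dx$. Its gain must be recomputed, or produced by a neural operator, for each $\lambda$. We ask whether a better design could dispense with this knowledge on the class
$$
\mathscr B_{m,B}=\{\lambda\in C_c^\infty((0,1);\mathbb R):\ \|\lambda\|_{C^m}\le B\}.
$$

A *linear time-invariant (LTI) feedback on* $\operatorname{Re}s>-\omega$ is a law between Laplace transforms,
$$
D(s)\hat U(s)=N(s)\big(\hat u(\cdot,s),\hat y(s)\big).\tag{1.2}
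$$
Here $D(s)\in\mathbb C^{2\times2}$ and $N(s)\in\mathcal L(L^2\times\mathbb C^2,\mathbb C^2)$ are holomorphic on that half-plane and real for real $s$. We require the law to be *proper*: $D(s)$ is invertible for large real $s$, and $D(s)^{-1}N(s)$ stays bounded as $s\to+\infty$.

This covers static gains in $L^2$ and such gains with delays. Through a left coprime factorization, it also covers finite-dimensional compensators of any order.

Set $\mathscr L(s)\phi=D(s)(\phi(0),\phi''(0))^{\mathsf T}-N(s)(\phi,\mathcal C\phi)$. We call $s$ a *closed-loop eigenvalue* if some $\phi\ne0$ satisfies
$$
L_\lambda\phi=s\phi,\qquad \phi(1)=\phi''(1)=0,\qquad \mathscr L(s)\phi=0 .
$$
Then $e^{st}\phi$ is a mode of the linearized closed loop.

**Theorem 1.1 (No time-invariant linear feedback is both rapid and robust).** *For every integer $m\ge1$ there are constants $C_m,B_m>0$ with the following properties.*

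*(i) Let $0<B\le1$ and $\omega\ge C_m(1+\log(1/B))^8$. For every LTI feedback on $\operatorname{Re}s>-\omega$, some $\lambda\in\mathscr B_{m,B}$ has a closed-loop eigenvalue with $\operatorname{Re}s>-\omega$.*

*(ii) Let $B\ge B_m$. For every LTI feedback on $\operatorname{Re}s>0$, some $\lambda\in\mathscr B_{m,B}$ has a closed-loop eigenvalue with $\operatorname{Re}s>0$.*

The constants do not depend on the order or the gain of the feedback. By (i), an LTI feedback that achieves a large rate $\omega$ around $\lambda=0$ tolerates a coefficient error of at most $\exp(-c\,\omega^{1/8})$ in $C^m$. By (ii) with $m=2$, no fixed gain stabilizes a large $W^{2,\infty}$ ball, the type of coefficient bound used in [1]. The dependence on $\lambda$ is thus forced on every LTI design, and is not particular to Fredholm backstepping.

The second result shows that time invariance is the cause.

**Theorem 1.2 (One periodic linear feedback stabilizes every plant in a ball at a prescribed rate).** *For all $B,\omega>0$ there exist $T,\varepsilon_0,C>0$ and a kernel $\mathcal K\in L^2((0,T)^2;\mathbb R^{2\times2})$ with the following property. Let $\lambda\in W^{1,\infty}(0,1)$ satisfy $\|\lambda\|_{L^\infty}\le B$, and let $\|u_0\|\le\varepsilon_0$. Then the nonlinear plant (1.1) under*
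$$
U(kT+t)=\int_0^t\mathcal K(t,t')\,y(kT+t')\,dt',\qquad 0\le t<T,\quad k=0,1,\dots,\tag{1.3}
$$
*has a unique mild solution in $C([0,\infty);L^2)\cap L^2_{\rm loc}([0,\infty);H^2)$, and*
$$
\|u(t)\|\le Ce^{-\omega t}\|u_0\|,\qquad t\ge0 .
$$
*For the linearized plant the estimate holds for all $u_0\in L^2$.*

The law (1.3) uses fewer measurements than (1.2) allows, and it forms no estimate of $\lambda$. Theorem 1.2 is an existence result: we do not estimate the size of $\mathcal K$ or $\varepsilon_0$.

### 1.2. Related work

**A. Stabilization of Kuramoto–Sivashinsky.** Liu and Krstic [2] treated small anti-diffusion. Coron and Lü [3] obtained local rapid stabilization for noncritical constant coefficients, and [1] extended this to all Lipschitz coefficients with a second input. Munteanu and Krstic [4] derive Fredholm transformations for the linearized equation from Gramians. Observer-based designs appear in [5] and, with interior actuation and quantitative rates, in [6]. The designs in [1, 3–6] use the value of the coefficient.

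**B. Robust time-invariant feedback.** In finite dimensions, one linear state feedback handles arbitrarily large bounded uncertainty of strict-feedback type [7]. High gain also stabilizes suitable families of minimum-phase plants [8]. The transfer matrix from $U$ to $y$ in the linearization of (1.1) has no zeros, so these results suggest the opposite of Theorem 1.1.

Obstructions are known for other finite-dimensional families [9, 10, 11]. From Tannenbaum [9] and Blondel [10] we take the idea that robust stability forces a holomorphic function to omit values.

**C. Periodic and adaptive feedback.** Periodic controllers can be more robust than time-invariant ones [12]. Miller [13] stabilizes compact sets of finite-dimensional plants by linear periodic controllers that probe the plant with stored signals. His work is the closest antecedent of Theorem 1.2. We combine that idea with flatness-based null control [14] and iterative learning [15]. Adaptive designs for second-order parabolic equations use nonlinear identifiers instead [16, 17].

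### 1.3. Contributions

1. *A limit on all LTI designs.* To our knowledge, Theorem 1.1 is the first result that excludes robust LTI stabilization of the KS plant with full-state measurement.
2. *A separation between time-invariant and periodic linear feedback.* Theorem 1.2 achieves every rate on the same classes.

The main technical step is a bound on the closed-loop Green function that does not depend on the controller. It shows that the influence of a robust LTI feedback advances only a short distance into the domain each time the frequency drops by a fixed factor. These distances are summable.

### 1.4. Organization of the paper

| Result | Role | Section |
|---|---|---|
| Lemmas 2.1, 2.3 | Characteristic function and its high-frequency behavior | 2 |
| Proposition 3.2 | Bound independent of the controller | 3 |
| Proposition 4.1 | Passage to lower frequencies, giving Theorem 1.1 | 4 |
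| Lemmas 5.1, 5.2 | Probing the unknown plant, giving Theorem 1.2 | 5 |

Section 6 concludes. Appendix A treats well-posedness.

### 1.5. Notation

The norm of $L^2(0,1)$ is $\|\cdot\|$, and $\|\beta\|_{C^m}=\max_{j\le m}\|\beta^{(j)}\|_\infty$. The product $a\cdot v$ on $\mathbb C^2$ is bilinear. For $\operatorname{Re}s>0$ put
$$
z_\pm=e^{\pm i\pi/4}s^{1/4},\qquad c_\pm=\frac1{4z_\pm}.
$$
The roots of $z^4=-s$ are $\pm z_\pm$. Also $\operatorname{Re}z_\pm\ge|s|^{1/4}/3$ and $c_++c_-=2^{-3/2}s^{-1/4}$.

For open intervals $I,I'\subset(0,1)$ define
$$
\|f\|_I=\sup\Big|\int f\beta\Big|,\qquad \|K\|_{I\times I'}=\sup\Big|\iint K(x,x')\beta(x)\tilde\beta(x')\Big| .
$$
The suprema run over $\beta\in C_c^\infty(I)$ and $\tilde\beta\in C_c^\infty(I')$ of $C^m$ norm at most one. We use four elementary facts.

- $\|f\otimes\tilde f\|_{I\times I'}=\|f\|_I\|\tilde f\|_{I'}$.
- On intervals of length at least $d$, multiplication by a smooth $h$ of one or two variables costs at most a factor $Cd^{-C}\|h\|_{C^{2m+3}}$. To see this, extend $h$ and expand it in a Fourier series.
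- By a partition of unity, $\|f\|_J\le Cd^{-C}\sup\|f\|_I$, where $I\subset J$ runs over intervals of length $d$.
- If $f$ depends holomorphically on $s$, then $\log\|f\|_I$ is subharmonic.

A *bump* is a nonnegative test function with integral one.

## 2. The closed-loop spectrum is the zero set of a determinant

Throughout Sections 2–4 we fix $m$, $B$, $\omega\ge0$ and an LTI feedback, and assume:

**(H)** No $\lambda\in\mathscr B_{m,B}$ has a closed-loop eigenvalue with $\operatorname{Re}s>-\omega$.

Put $b=\min\{B,1\}$. Constants $c,C$ depend only on $m$ unless we say otherwise. The frequency parameter $r$ always satisfies
$$
r\ge r_*:=\max\{r_0,\log^2(1/b)\},\tag{2.1}
$$
where $r_0=r_0(m)$ is enlarged finitely many times. The letter $J$ denotes an interval $(\xi,\frac12)$ with $\frac14\le\xi\le\frac38$.

### 2.1. Characteristic function

Let $k$ solve $k''''+sk=0$ with $k(0)=k'(0)=k'''(0)=0$ and $k''(0)=1$. Define
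$$
G(x,x')=k(x-x')\mathbf 1_{x<x'},\qquad V=\partial_xG .
$$
Both are entire in $s$. For $\operatorname{Re}s>0$,
$$
V(x,x')=\mathbf 1_{x<x'}\sum_\pm c_\pm\big(e^{-z_\pm(x'-x)}-e^{z_\pm(x'-x)}\big).\tag{2.2}
$$

Let $\Phi=(\phi_1,\phi_2)$ be a basis, holomorphic in $s$, of the solutions of $L_0\phi=s\phi$ with $\phi(1)=\phi''(1)=0$. By (H) for $\lambda=0$, the matrix $\mathscr L\Phi$ is invertible. Set
$$
a(x)=\Phi'(x)^{\mathsf T},\qquad v(x')=-(\mathscr L\Phi)^{-1}\mathscr LG(\cdot,x'),
$$
$$
R(x,x')=V(x,x')+a(x)\cdot v(x'),\qquad R_1(x)=R(x,x),\qquad R_2(x,x')=R(x,x')R(x',x).
$$
The vector $v$ is continuous in $x'$ and holomorphic in $s$. The kernel $R$ does not depend on the basis. It is the slope at $x$ of the nominal closed-loop response to a point flux at $x'$.

For $\lambda\in C_c^\infty((0,1);\mathbb C)$, let $a_\lambda$ solve the Volterra equation
$$
a_\lambda(x)=a(x)+\int_x^1V(x,x')\lambda(x')a_\lambda(x')\,dx',\tag{2.3}
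$$
and define
$$
M(s,\lambda)=\int_0^1\lambda\,v\,a_\lambda^{\mathsf T}\,dx,\qquad F(s,\lambda)=\det(I-M(s,\lambda)).
$$

**Lemma 2.1 (Characteristic function).** *The function $F$ does not depend on the basis and is real for real $s,\lambda$. It does not vanish for $\lambda\in\mathscr B_{m,B}$ and $\operatorname{Re}s>-\omega$. If $\lambda,\tilde\lambda$ are supported in disjoint intervals, then*
$$
\begin{aligned}
\partial_pF(s,p\lambda)\big|_{0}&=-\int R_1\lambda,\\
\partial_p\partial_{\tilde p}F(s,p\lambda+\tilde p\tilde\lambda)\big|_{0}&=\iint(R_1\otimes R_1-R_2)\,\lambda\otimes\tilde\lambda .
\end{aligned}\tag{2.4}
$$

*Proof.* For a test function $f$, differentiation shows that $\phi=\int G(\cdot,x')f(x')\,dx'$ solves $\phi''''+s\phi=-f'$ and vanishes near $x=1$. Hence
$$
\Phi_\lambda=\Phi+\int G(\cdot,x')\lambda(x')a_\lambda(x')^{\mathsf T}dx'
$$
is the basis of solutions of $L_\lambda\phi=s\phi$ that agrees with $\Phi$ near $x=1$. It satisfies $\mathscr L\Phi_\lambda=(\mathscr L\Phi)(I-M)$. Thus $F=\det\mathscr L\Phi_\lambda/\det\mathscr L\Phi$, which gives the first three assertions.

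For (2.4), insert (2.3) into $F=1-\operatorname{tr}M+\det M$. The linear term is $-\int R_1\lambda$. For $x<x'$, the mixed quadratic term has kernel
$$
-V(x,x')\,a(x')\cdot v(x)+R_1(x)R_1(x')-\big(a(x)\cdot v(x')\big)\big(a(x')\cdot v(x)\big),
$$
which equals $R_1\otimes R_1-R_2$. ∎

### 2.2. Two decaying waves

We use two bases. The *entire basis* is defined by $\mathcal C\Phi=I$. The *wave basis*, defined for $\operatorname{Re}s>0$, is
$$
\phi_\pm=-z_\pm^{-1}\big(e^{-z_\pm x}-e^{-z_\pm(2-x)}\big),\qquad a_\pm=e^{-z_\pm x}\big(1+e^{-2z_\pm(1-x)}\big).
$$
In the wave basis put $\eta_\pm=a_\pm v_\pm$. Then
$$
R(x,x')=V(x,x')+\sum_\pm\frac{a_\pm(x)}{a_\pm(x')}\,\eta_\pm(x'),\qquad R_1=\eta_++\eta_- .\tag{2.5}
$$
If $\eta_\pm=c_\pm$, then, up to reflections from $x=1$, $R$ is the uncontrolled whole-line kernel $\sum_\pm c_\pm e^{-z_\pm|x-x'|}$. So $\eta_\pm-c_\pm$ measures how strongly the feedback reacts to a disturbance.

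**Definition 2.2.** An interval $J$ is *quiet at $r$* if $\|\eta_\pm-c_\pm\|_J\le e^{-\sqrt r}$ at $s=r^4$.

**Lemma 2.3 (Basic estimates).** *Let $\lambda\in C_c^\infty(J;\mathbb C)$.*

*(i) In the wave basis, for large $\varrho=|s|^{1/4}$,*
$$
|M(s,\lambda)|\le(\varrho+\|\lambda\|_{C^m})^C\exp\big(\|\lambda\|_{L^1}/\varrho+|\operatorname{Re}(z_+-z_-)|\big)\max_\pm\|\eta_\pm\|_J .
$$
*The matrix $M$ is linear in $\eta$, and the bound holds with any pair of functions in place of $\eta_\pm$.*

*(ii) In the entire basis, $|M(s,\lambda)|\le e^{Cr}\|v\|_J$ when $|s|\le3r^4$ and $\|\lambda\|_{C^m}\le1$.*

*(iii) The interval $(\frac14,\frac12)$ is quiet at every $r$ above a threshold that depends on the feedback.*

*Proof.* Let $\gamma=\max\operatorname{Re}z_\pm$. By (2.2), $|\partial_x^jV|\le\varrho^{j-1}e^{\gamma(x'-x)}$ for $x<x'$. Gronwall's inequality in (2.3) bounds $e^{\gamma x}|a_\lambda|$ by a constant times the exponential in (i). Differentiating (2.3) gives the same bound for $m$ derivatives, with the stated polynomial factor. Since $M_{ij}=\int\eta_i\lambda\,a_{\lambda,j}/a_i$, this proves (i). The same argument with $\gamma=Cr$ proves (ii).

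For (iii), constants may depend on the feedback. Let $s=r^4$ and $x'\in[\frac14,\frac12]$, and write $v_\pm=c_\pm e^{z_\pm x'}+t_\pm$. The function
$$
G_0=G(\cdot,x')+\sum_\pm c_\pm e^{z_\pm x'}\phi_\pm
$$
is a combination, with bounded coefficients, of $\operatorname{sgn}(x-x')e^{-z_\pm|x-x'|}$ and $e^{-z_\pm(2-x-x')}$. Its $L^2$ norm and its boundary traces are therefore bounded.

By definition of $v$, we have $\mathscr L(G_0+\Phi t)=0$. The two input traces of $\Phi t$ at $x=0$ have norm at least $c|t|/r$, whereas $\|\Phi t\|+|\mathcal C\Phi t|\le Cr^{-3/2}|t|$. Properness gives $|t|/r\le C+Cr^{-3/2}|t|$, so $|t|\le Cr$ for large $r$. Hence
$$
\eta_\pm-c_\pm=a_\pm t_\pm+c_\pm e^{-2z_\pm(1-x')}=O(e^{-cr}),
$$
uniformly in $x'$. ∎

The rest of the proof removes the dependence on the feedback from (iii).

## 3. Robustness bounds the Green function independently of the controller

### 3.1. Zero-free families

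The first lemma replaces a bound $e^Y$ by a bound $e^{C\sqrt Y}$.

**Lemma 3.1.** *Let $0<g<\rho\le2$ and $Y\ge4$. Let $f(\zeta,p)$ be holomorphic near $\{|\zeta|\le\rho,\ |p|\le1\}$, with $|f|\le e^Y$ on this set and $f(\zeta,0)=1$. Suppose that $f\ne0$ whenever $p\in[-1,1]$. Then*
$$
|\partial_p^jf(\zeta,0)|\le e^{C\sqrt Y/g}\max_{-1\le p\le1}|f(0,p)|,\qquad |\zeta|\le\rho-g,\quad j=1,2 .
$$

*Proof.* Put $\epsilon=e^{-\sqrt Y}$ and fix $\zeta$. By Jensen's formula, $f(\zeta,\cdot)$ has at most $2\sqrt Y$ zeros $p_i$ in $|p|\le\sqrt\epsilon$.

On $|p|=1$ we have $|1-p/p_i|\ge1$. So $f/\prod(1-p/p_i)$ is bounded by $e^Y$ in the unit disk, equals one at $p=0$, and has no zero in $|p|\le\sqrt\epsilon$. By the Borel–Carathéodory inequality, its logarithm has modulus at most $4Y\sqrt\epsilon\le C$ on $|p|\le\epsilon$.

The argument of each linear factor changes by less than $\pi$ along a real segment. Therefore, for real $|p|\le\epsilon$, the function
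$$
\log f(\zeta,p):=\int_0^p\frac{\partial_pf}{f}
$$
has imaginary part bounded by $C\sqrt Y$. It is holomorphic in $\zeta$. A second use of Borel–Carathéodory gives
$$
|f(\zeta,p)|\le e^{C\sqrt Y/g}|f(0,p)|,\qquad |\zeta|\le\rho-g,\quad -\epsilon\le p\le\epsilon .
$$

The Taylor polynomial of $f(\zeta,\cdot)$ of degree $n=\lceil\sqrt Y\rceil$ differs from $f$ on $[-\epsilon,\epsilon]$ by at most $2e^Y\epsilon^{n+1}\le2$. Markov's inequality bounds its $j$th derivative by $(n^2/\epsilon)^j$ times its maximum on that interval. ∎

### 3.2. The a priori bound

Lemma 3.1 controls $R_1$ and $R_2$. These do not control $v$ at a single frequency, since one factor of $R_2$ can be large while the other is small. We recover $v$ by averaging logarithms, in the spirit of Levinson's log-log theorem.

From now on $s=r^4(1+\zeta)$.

**Proposition 3.2 (Bound independent of the controller).** *Suppose that $J$ is quiet at $r$.*

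*(i) For $|\zeta|\le\frac14$ and disjoint intervals $I,I'\subset J$,*
$$
\|\eta_\pm\|_J+\|R_2\|_{I\times I'}\le\exp(Cr^{7/8}).
$$

*(ii) If $\omega>r^4$, then $\|R_1\|_J\le\exp(Cr^{7/8})$ for $|\zeta|\le\frac54$.*

*Proof.* Let $\ell=c_0/r$, where $c_0$ is a small absolute constant. A *block* is a subinterval of $J$ of length $4\ell$. We prove both parts together, with the following choices.

- For (i), set $\rho_0=\frac12$ and $Y_0=r$. On each block use the wave basis, rescaled so that $a_\pm=1$ at the left endpoint.
- For (ii), set $\rho_0=2$ and $Y_0=r^2$. Use the entire basis.

Let $W(x,x')=\det(a(x),a(x'))$. On a block and for $|\zeta|\le\rho_0$, the functions $a$, $W$ and $V$ (off the diagonal) have $C^{2m+3}$ norms at most $e^{C\sqrt{Y_0}}$. At $\zeta=0$, in the rescaled wave basis,
$$
W(x,x')=(z_+-z_-)(x'-x)\big(1+O(c_0)\big).\tag{3.1}
$$
Passing to the entire basis multiplies $W$ by a constant of modulus $e^{O(r)}$.

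Define
$$
Y(\rho)=Y_0+\log\Big(1+\sup_{|\zeta|\le\rho}\ \sup_{\text{blocks }I}\|v\|_I\Big),\qquad \rho\le\rho_0 .
$$
This is finite, but so far its size depends on the feedback. Fix $\rho$ and $g>0$ with $0.8\rho_0\le\rho-4g<\rho\le\rho_0$, and write $Y=Y(\rho)$.

For $\lambda\in C_c^\infty(J;\mathbb C)$ with $\|\lambda\|_{C^m}\le1$, Lemma 2.3 gives $|F(s,\lambda)|\le e^{CY}$ on $|\zeta|\le\rho$. At $\zeta=0$ it gives $|F|\le r^C$, because $J$ is quiet and $\operatorname{Re}z_+=\operatorname{Re}z_-$.

For real $\lambda$, hypothesis (H) lets us apply Lemma 3.1 to $F(s,pb\lambda)$. By (2.4), polarization and $b^{-1}\le e^{\sqrt r}$,
$$
\|R_1\|_J+\|R_2\|_{I\times I'}\le\Lambda:=e^{C\sqrt Y/g},\qquad |\zeta|\le\rho-g,\tag{3.2}
$$
for all disjoint $I,I'\subset J$. We take $C$ large enough that $\Lambda$ also dominates the bounds on $a$, $W$ and $V$.

With $a^\perp=(a_2,-a_1)$, Cramer's rule gives
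$$
W(x,x')\,v(x)=R_1(x)\,a(x')^\perp-\big(R(x',x)-V(x',x)\big)\,a(x)^\perp .\tag{3.3}
$$

Fix an interval $I_0\subset J$ of length $\ell$. It is the first or last quarter of some block. Let $I_1<I_2$ be the two quarters in the opposite half of that block. We bound $v$ on a tiny interval in $I_2$, then on part of $I_1$, and then on $I_0$.

*Step 1: one tiny interval.* Let $n=\lceil Y^{1/8}\rceil$. Choose $n$ equally spaced points $x_i$ in the middle third of $I_2$, and let $I^i$ be the interval of length $\Lambda^{-n^3-3}$ centered at $x_i$.

For $i\ne j$, the holomorphic function $W(x_i,x_j)$ is bounded by $\Lambda$. By (3.1), its modulus at $\zeta=0$ is at least $1/\Lambda$. So the mean of $\log^-|W(x_i,x_j)|$ on the circle $|\zeta|=\rho-g$ is at most $2\log\Lambda$. Outside a fraction $1/n$ of this circle, all pairs satisfy $|W(x_i,x_j)|\ge\Lambda^{-n^3}$, and hence $|W|\ge\frac12\Lambda^{-n^3}$ on $I^i\times I^j$.

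At such a point $\zeta$, take the tensor product of (3.3) with the same identity with $x,x'$ exchanged. The left side is $-W^2\,v(x)\otimes v(x')$. On the right, the product of the two $R$ terms is $R_2$. Every other term contains at most one factor $v$, multiplied by a smooth function and possibly by $R_1$ in the other variable. Dividing by $W^2$ and using (3.2), we get
$$
\|v\|_{I^i}\|v\|_{I^j}\le\Lambda^{Cn^3}\big(1+\|v\|_{I^i}+\|v\|_{I^j}\big).
$$
Thus at most one index has $\|v\|_{I^i}>3\Lambda^{Cn^3}$.

For that index, and on the excluded part of the circle, use $\log^+\|v\|_{I^i}\le Y$. Averaging over $i$ yields an index for which the circle mean of $\log^+\|v\|_{I^i}$ is at most $Cn^3\log\Lambda+2Y/n$. By subharmonicity,
$$
\log^+\|v\|_{I^i}\le Cg^{-2}Y^{7/8},\qquad |\zeta|\le\rho-2g .\tag{3.4}
$$

*Step 2: transfer of a bound.* Let $\Lambda'\ge\Lambda$. Let $I,I'$ be disjoint intervals in the block, of length at least $1/\Lambda'$. For $\beta\in C_c^\infty(I')$ with $\|\beta\|_{C^m}\le\Lambda'$, set
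$$
H(x;\zeta)=\int W(x,x')R(x,x')\beta(x')\,dx' .
$$
Suppose that $\|v\|_{I'}\le\Lambda'$ for $|\zeta|\le\rho'$, where $\rho'\le\rho-g$, and that $|H(x;0)|\ge1/\Lambda'$ on $I$. We claim that
$$
\|v\|_I\le(\Lambda')^{C/g^2},\qquad |\zeta|\le\rho'-g .\tag{3.5}
$$

Multiply (3.3) by $R(x,x')\beta(x')$ and integrate in $x'$. With (3.2), this gives $\|Hv\|_I\le(\Lambda')^C$ on $|\zeta|\le\rho'$. On the same disk, $\|H\|_{C^m(I)}\le(\Lambda')^C$.

We use the following minimum-modulus estimate. If $f$ is holomorphic, $|f|\le K$ on $|\zeta|\le\rho'$, and $|f(0)|\ge1/K$, then $|f|\ge K^{-C/g^2}$ on some circle with radius in $(\rho'-g,\rho')$. Indeed, by the Poisson–Jensen formula, $\log(K/|f|)$ is a nonnegative harmonic function plus the Green functions of the zeros. For each summand, the maximum on a circle, averaged over radii in $[\rho'-g,\rho'-g/2]$, is at most $C/g^2$ times the value at the origin.

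Apply this to $H(x_0;\cdot)$ for $x_0\in I$. Half the lower bound persists on the same circle for $x$ within $(\Lambda')^{-C'/g^2}$ of $x_0$. For a test function $f$ supported in that part of $I$, the identity $\int vf=\int(Hv)(f/H)$ bounds $\int vf$ on the circle. The maximum principle bounds it inside. A partition of unity gives (3.5).

*Step 3: an interval of length $c/r$.* Let $\beta$ be a rescaled fixed bump in the interval $I^i$ of (3.4). We examine $H(x;0)$ for $x\in I_1$. Use the wave basis normalized at $x_i$, and put $X=r(x-x_i)$ and $\sigma_\pm=e^{\pm i\pi/4}$.

The function $rH$ lies in the fixed finite-dimensional space $\mathcal E$ spanned by the products of two of the four exponentials $e^{\pm\sigma_\pm X}$. It is the sum of a quadratic form in $a(x)$ and of $r\int WV\beta$.

As $r\to\infty$, the space of quadratic forms in $a(x)$ tends to
$$
\operatorname{span}\{e^{-2\sigma_+X},\ e^{-2\sigma_-X},\ e^{-(\sigma_++\sigma_-)X}\},
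$$
while $r\int WV\beta$ tends to
$$
\big(e^{-\sigma_+X}-e^{-\sigma_-X}\big)\sum_\pm\frac{\sinh(\sigma_\pm X)}{2\sigma_\pm}.
$$
This limit has a nonzero coefficient of $e^{(\sigma_--\sigma_+)X}$, so it is not in that span. Hence $\|rH\|_{\mathcal E}\ge c$, whatever the feedback.

Nonzero elements of $\mathcal E$ have isolated zeros. By compactness of its unit sphere, $|H(x;0)|\ge c/r$ on some interval $I_3\subset I_1$ of length $c/r$. A change of basis costs at most $e^{C\sqrt{Y_0}}$. Step 2 now gives
$$
\log^+\|v\|_{I_3}\le Cg^{-C}Y^{7/8},\qquad |\zeta|\le\rho-3g .
$$

*Step 4: the given interval.* Let $\beta$ be a bump in $I_3$ with $\|\beta\|_{C^m}\le r^C$. At $\zeta=0$, quietness allows us to replace $\eta_\pm$ by $c_\pm$ in (2.5). In the rescaled wave basis, this changes $H$ by at most $r^Ce^{-\sqrt r}$.

After the replacement, $R=(2^{-3/2}+O(c_0))/r$ on the block. On $I_0\times I_3$, the difference $x'-x$ has one sign and modulus at least $\ell$. By (3.1), $|H(x;0)|\ge c/r$ on $I_0$. Step 2 applies again. Since $I_0$ was arbitrary,
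$$
Y(\rho-4g)-Y_0\le Cg^{-C}\,Y(\rho)^{7/8}.\tag{3.6}
$$

*Step 5: absorption.* Young's inequality gives $Y(\rho-4g)\le\frac12Y(\rho)+Y_0+Cg^{-C}$.

Recall the iteration lemma [18, Ch. V, Lemma 3.1]. If a bounded nonnegative function satisfies $Y(t)\le\frac12Y(t')+A(t'-t)^{-\kappa}+A'$ for all $t<t'$ in an interval, then $Y(t)\le C_\kappa\big(A(t'-t)^{-\kappa}+A'\big)$.

Hence $Y(0.9\rho_0)\le CY_0$. One more use of (3.6) gives $\log^+\|v\|_I\le CY_0^{7/8}$ on every block $I$, for $|\zeta|\le0.8\rho_0$.

In case (i), this bounds $\eta_\pm$, and (3.2) bounds $R_2$. In case (ii), it gives $|F|\le\exp(Cr^{7/4})$ on $|\zeta|\le1.6$. Applying Lemma 3.1 as in (3.2), with this improved bound, proves (ii). ∎

## 4. Time-invariant feedback cannot be rapid and robust

### 4.1. Quiet intervals persist at lower frequencies

For nonreal $s$, the two waves decay at different rates. A round trip that uses one wave in each direction is then exponentially amplified. The bound on $R_2$ forces the reaction of the feedback to be exponentially small.

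**Proposition 4.1 (Propagation).** *Suppose that $J=(\xi,\frac12)$ is quiet at $r$. Let $\delta=r^{-1/16}$ and $J'=(\xi+\delta,\frac12)$. Then*
$$
\|\eta_\pm-c_\pm\|_{J'}\le\exp(-c\,r^{15/16}),\qquad |\zeta|\le\tfrac18 .\tag{4.1}
$$
*In particular, $J'$ is quiet at $(7/8)^{1/4}r$.*

*Proof.* Let $I'\subset J'$ have length $1/r$, and set $I=I'-\delta$. For $(x,x')\in I\times I'$ put
$$
q_\pm=\frac{a_\pm(x')}{a_\pm(x)}=e^{-z_\pm(x'-x)}\big(1+O(e^{-cr})\big),\qquad \theta_\pm=\eta_\pm-c_\pm .
$$
By (2.2) and (2.5), for $|\zeta|\le\frac14$,
$$
R(x',x)=\sum_\pm q_\pm\eta_\pm(x),\qquad R(x,x')=\sum_\pm\frac{\theta_\pm(x')}{q_\pm}+h(x,x'),
$$
where $\|h\|_{C^{2m+3}}\le r^C$. Multiplying these and using Proposition 3.2(i), we obtain
$$
\Big\|\frac{q_-}{q_+}\,\eta_-\otimes\theta_++\frac{q_+}{q_-}\,\eta_+\otimes\theta_-\Big\|_{I\times I'}\le\exp(Cr^{7/8}).\tag{4.2}
$$

Consider the arc of $|\zeta|=\frac14$ on which $\operatorname{Im}\zeta\le-\frac18$. There
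$$
\operatorname{Re}(z_+-z_-)=-\sqrt2\operatorname{Im}s^{1/4}\ge cr,
$$
so $\|q_+/q_-\|_{C^{2m+3}}\le e^{-cr\delta}$. Multiply the expression in (4.2) by $q_+/q_-$ and use Proposition 3.2(i) again. On this arc,
$$
\|\eta_-\|_I\,\|\theta_+\|_{I'}\le\exp(-c\,r^{15/16}).\tag{4.3}
$$

The subharmonic function $\log\|\eta_-\|_I$ is at most $Cr^{7/8}$. By quietness, it is at least $-C\log r$ at $\zeta=0$. The mean of its negative part on $|\zeta|=\frac14$ is therefore at most $Cr^{7/8}$.

Now bound $\log\|\theta_+\|_{I'}$ by its Poisson integral, using (4.3) on the arc and Proposition 3.2(i) elsewhere. For $|\zeta|\le\frac18$ the Poisson kernel lies between $\frac13$ and $3$, so
$$
\log\|\theta_+\|_{I'}\le-c\,r^{15/16}+Cr^{7/8}.
$$
The conjugate arc gives the same estimate for $\theta_-$. A partition of unity proves (4.1). The last assertion is the case $\zeta=-\frac18$. ∎

### 4.2. Proof of Theorem 1.1

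Assume (H), and let $r_k=(8/7)^{k/4}r_*$ for $k\ge1$. Take $r_0(m)$ so large that $\sum_kr_k^{-1/16}\le\frac18$ and $r_*^{-1/16}\le\frac1{16}$.

By Lemma 2.3(iii), $(\frac14,\frac12)$ is quiet at $r_k$ for some $k$. Apply Proposition 4.1 at $r_k,r_{k-1},\dots,r_1$. However large $k$ is, we conclude that
$$
\big(\tfrac38,\tfrac12\big)\text{ is quiet at }r=r_* .\tag{4.4}
$$
This frequency does not depend on the feedback.

*Proof of (i).* Suppose that $\omega>r_*^4$. Fix a bump $\beta$ in $(\frac7{16},\frac12)$ and set
$$
f(\zeta)=64\,s\Big(\int R_1\beta\Big)^4-1,\qquad s=r_*^4(1+\zeta).
$$
This function is holomorphic near $|\zeta|\le\frac54$. By Proposition 3.2(ii), it is bounded there by $\exp(Cr_*^{7/8})$.

Since $64s(c_++c_-)^4=1$, estimate (4.1) gives $|f|\le\exp(-cr_*^{15/16})$ on $|\zeta|\le\frac18$. For $r_0$ large, Hadamard's three-circles theorem yields $|f(-1)|<1$. But $s=0$ at $\zeta=-1$, so $f(-1)=-1$.

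Thus (H) implies $\omega\le r_*^4$. By (2.1), this proves (i).

*Proof of (ii).* Take $\omega=0$ and $B\ge1$, so that $r=r_*=r_0(m)$. Let $\beta$ be a rescaled fixed bump of width $r^{-2}$ at $x_0=\frac7{16}$, and put $\lambda=8r\beta$. Define $B_m=\max\{1,\|\lambda\|_{C^m}\}$, which is at most $Cr^{2m+3}$. Suppose that (H) holds with $B\ge B_m$.

At $s=r^4$, by (4.4) and Lemma 2.3(i), replacing $\eta_\pm$ by $c_\pm$ changes $M$ by at most $r^Ce^{-\sqrt r}$. For $x,x'$ in the support of $\lambda$ we have $|V|\le Cr^{-2}$. So (2.3) gives $a_{\lambda,\pm}=a_\pm(x_0)(1+O(1/r))$ on that support. Since $|a_+|=|a_-|$ for real $s$,
$$
M_{ij}=8r\,c_i\,\frac{a_j(x_0)}{a_i(x_0)}+O(1/r).
$$
The leading matrix is bounded, has rank one, and has trace $2\sqrt2$. Therefore
$$
F(r^4,\lambda)=1-2\sqrt2+O(1/r)<0 .
$$
The real continuous function $p\mapsto F(r^4,p\lambda)$ equals one at $p=0$, so it vanishes at some $p\in(0,1)$. Since $p\lambda\in\mathscr B_{m,B}$, this contradicts Lemma 2.1. ∎

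## 5. Periodic feedback achieves every rate

In this section $\lambda\in W^{1,\infty}$ and $\|\lambda\|_{L^\infty}\le B$. Constants may depend on $B$ and on design parameters already fixed. All estimates are uniform in $\lambda$.

Let $A$ be $L_\lambda$ with $\phi=\phi''=0$ at both ends. It is self-adjoint with compact resolvent, and $A\le\bar\mu:=B^2/2$. Appendix A records the solution estimates that we use.

### 5.1. The determinant is almost independent of the coefficient

Let $\phi$ solve $L_\lambda\phi=s\phi$ with $\phi(1)=\phi''(1)=0$. Define the entire matrix $\Delta_\lambda(s)$ by
$$
(\phi(0),\phi''(0))^{\mathsf T}=\Delta_\lambda(s)\,\mathcal C\phi .
$$
The transfer matrix from $U$ to $y$ is $P=\Delta_\lambda^{-1}$. For $\lambda=0$, the solutions $\sinh z_\pm(1-x)$ give
$$
d_0(s):=\det\Delta_0(s)=\frac{\sinh z_+\,\sinh z_-}{z_+z_-}.
$$

**Lemma 5.1 (Transfer matrix).** *We have $|\Delta_\lambda(s)|\le Ce^{C|s|^{1/4}}$ on $\mathbb C$. There is $\alpha_0(B)$ such that*
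$$
(1+|s|)\,|P(s)|\le C,\qquad |1-d_0(s)\det P(s)|\le\tfrac18,\qquad \operatorname{Re}s\ge\alpha_0 .
$$

*Proof.* Put $\varrho=|s|^{1/4}$, which we may take large. The vector
$$
Z=\big(\phi,\ \phi'/\varrho,\ \phi''/\varrho^2,\ (\phi'''+\lambda\phi')/\varrho^3\big)
$$
solves $Z'=(\varrho S+Q)Z$. Here $S$ is unitary, $S^4=-(s/|s|)I$, and $|Q|=|\lambda|/\varrho$. Gronwall's inequality gives the first bound.

Let $\operatorname{Re}s>0$, and let $\mathcal T_\lambda$ be the propagator from $x=1$ to $x=0$. The generator $\varrho S$ is normal, and so is the generator it induces on $\wedge^2\mathbb C^4$. Gronwall's inequality in both spaces gives
$$
|\mathcal T_\lambda|\le e^{\max\operatorname{Re}z_\pm+B/\varrho},\qquad
|{\wedge^2}\mathcal T_\lambda-{\wedge^2}\mathcal T_0|\le e^{\operatorname{Re}(z_++z_-)}\big(e^{2B/\varrho}-1\big).
$$

With $\mathcal C\phi=(y_1,y_2)$, we have $Z(1)=\big(0,\,y_1/\varrho,\,0,\,(y_2+\lambda(1)y_1)/\varrho^3\big)$. Hence $\varrho^2\det\Delta_\lambda$ is the minor of $\mathcal T_\lambda$ in rows $1,3$ and columns $2,4$. Since $\varrho^2|d_0|\ge ce^{\operatorname{Re}(z_++z_-)}$, we obtain
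$$
\det\Delta_\lambda=d_0\big(1+O(B/\varrho)\big).
$$
Cramer's rule then gives $|P|\le C\varrho^3e^{-\varrho/3}$. ∎

Fix $\tau>0$ so small that $\alpha:=1/\tau\ge\alpha_0$ and
$$
648(\bar\mu+\omega)\tau\le1 .\tag{5.1}
$$
Signals on $[0,\tau]$ carry the norm of $L^2(e^{-2\alpha t}dt)$. A bounded holomorphic function on $\operatorname{Re}s>\alpha$ acts causally on these signals, with norm at most its supremum. We use the same symbol for the function and the operator.

### 5.2. Probing without changing the state

For an integer $n$, define coefficients $\gamma_j$ by
$$
\sum_{j=0}^{2n-1}\gamma_jX^j=(1-X)^n\sum_{j=0}^{n-1}\binom{n+j-1}{j}X^j .
$$
The last sum is a truncation of $(1-X)^{-n}$. So $\gamma_0=1$, and $\gamma_j=0$ for $0<j<n$.

For fixed $\sigma>0$ and large $n$,
$$
\Big\|\sum_j\gamma_je^{(t-j\sigma/n)A}\Big\|\le C_\sigma3^{-n},\qquad 6\sigma\le t\le7\sigma .\tag{5.2}
$$
To see this, let $\mu\le\bar\mu$ and $X=e^{\sigma\mu/n}$. The binomial coefficients sum to at most $4^n$, so the corresponding scalar expression is at most $C_\sigma(4X^4|1-X|)^n$. Finally, $4X^4|1-X|<\frac13$ on $[0,1+o(1)]$.

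**Lemma 5.2 (Probe).** *There is a linear procedure of duration $16\tau$, independent of $\lambda$, with the following property. Start the linearized plant at $\chi\in L^2$, and let $f\in L^2(0,\tau;\mathbb R^2)$ be a stored signal. The procedure applies an $H_0^1$ input that depends only on $f$. As $n\to\infty$, it returns the signal*
$$
Pf+o(1)\big(\|\chi\|+\|f\|\big)
$$
*and leaves the plant at $e^{16\tau A}\chi+o(1)\|f\|$.*

*Proof.* Let $h=\tau/n$ and $f_h=h^{-1}\mathbf 1_{[0,h]}*f$, with $f$ extended by zero. Apply the input
$$
U(7\tau+t)=\sum_j\gamma_jf_h(t-jh),
$$
and return $\sum_j\gamma_j\,y(7\tau+t-jh)$ for $0\le t\le\tau$.

The part of the returned signal due to $\chi$ is $\mathcal Ce^{\tau A}\sum_j\gamma_je^{(6\tau+t-jh)A}\chi$. It is $o(1)\|\chi\|$ by (5.2).

All nonzero delays are at least $\tau$, so the part due to the input is exactly $Pf_h$. Since $|sP(s)|\le C$, we have $\|Pf_h-Pf\|\le Ch\|f\|$.

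Let $\chi_f$ be the state at time $3\tau$ produced from rest by $f_h$ alone. By (A.2), $\|\chi_f\|\le C\|f\|$. The full input contributes $\sum_j\gamma_je^{(6\tau-jh)A}\chi_f$ to the final state, and (5.2) applies again. ∎

### 5.3. Controller design

Fix an integer $\nu$, to be chosen below. Set $\vartheta=81\nu\tau$ and $T=8\vartheta$. Let $\psi$ be a Gevrey function of order two with $\psi=0$ for $t\le\tau/3$ and $\psi=1$ for $t\ge2\tau/3$.

Gevrey functions of order two with compact support in $(0,\tau)$ are dense in $L^2$, and $H^1\subset L^2$ is compact. We can therefore choose finitely many orthonormal $\mathbb R^2$-valued functions $e_i$ of this kind whose orthogonal projection $\Pi$ satisfies
$$
\|(I-\Pi)f\|\le8^{-\nu}\|f\|_{H^1}.\tag{5.3}
$$
Define the finite-rank operator
$$
\Gamma f=\sum_i\big\langle f,\ d_0(2\alpha-\partial_t)e_i\big\rangle\,e_i .
$$
The power series in $\partial_t$ converges because $d_0$ is entire of order $\frac14$. Plancherel's theorem on $\operatorname{Re}s=\alpha$ gives
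$$
\Gamma\det P=\Pi E,\qquad E:=d_0\det P,\qquad \|I-E\|\le\tfrac18 .\tag{5.4}
$$

Each period has three phases.

1. *Listen.* Keep $U=0$ on $[0,6\vartheta+\tau]$, and store
$$
w_n(t)=\psi(t)\sum_{j\ge n}\gamma_j\,y(7\vartheta+t-j\vartheta/n),\qquad 0\le t\le\tau .
$$

2. *Iterate.* Starting from $f_0=0$, compute
$$
f_{k+1}=f_k+\Gamma\,(\operatorname{adj}P)(w_n-Pf_k),\qquad 0\le k<\nu,\tag{5.5}
$$
replacing every application of $P$ by a probe. One probe supplies $Pf_k$. Four more supply the adjugate, by sending each component of the residual through each input. The $5\nu$ probes fit into $[6\vartheta+\tau,7\vartheta]$.

3. *Act.* Apply $U(7\vartheta+t)=f_\nu(t)$ for $0\le t\le\tau$, and then $U=0$ until $T$.

All operations are linear, causal and independent of $\lambda$. Only the measurements on $[5\vartheta,7\vartheta]$ are used. The resulting map $y\mapsto U$ is bounded from $L^2$ to $H_0^1(0,T)$. It is therefore Hilbert–Schmidt on $L^2$, and has the form (1.3).

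### 5.4. Proof of Theorem 1.2

*An exact null control.* Consider first the linearized plant. Let $\tilde y(t)=\mathcal Ce^{(7\vartheta+t)A}u_0$ and $w=-\psi\tilde y$. The spectral theorem gives
$$
|w^{(k)}(t)|\le C^{k+1}(k!)^2e^{\bar\mu(7\vartheta+t)}\|u_0\|,
$$
with $C$ independent of $\nu$. By Lemma 5.1, the $k$th Taylor coefficient of $\Delta_\lambda$ is at most $C^{k+1}/(k!)^4$. So $f_*=\Delta_\lambda(\partial_t)w$ is well defined, and
$$
Pf_*=w,\qquad \|f_*\|_{H^1(0,\tau)}\le Ce^{7\bar\mu\vartheta}\|u_0\| .\tag{5.6}
$$

Every eigenpair $(\mu,\phi)$ of $A$ satisfies $\Delta_\lambda(\mu)\mathcal C\phi=0$. By density, $\Delta_\lambda(\partial_t)\tilde y=0$, so $f_*$ is supported in $(0,\tau)$.

Starting from $e^{7\vartheta A}u_0$, the input $f_*$ produces the output $(1-\psi)\tilde y$, which vanishes for $t\ge\tau$. By uniqueness of Dirichlet series, each spectral component of the state at time $\tau$ has four zero Cauchy data at $x=1$. That state is therefore zero.

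*Convergence of the iteration.* By (5.2), $w_n=w+o(1)\|u_0\|$ on $[0,\tau]$. For fixed $\nu$ the controller performs finitely many operations. Lemma 5.2 and induction show that, as $n\to\infty$, the period map converges in norm to the one obtained with exact probes and with $w_n=w$. The convergence is uniform in $\lambda$.

In that limit, (5.4), (5.5) and $(\operatorname{adj}P)P=(\det P)I$ give
$$
f_*-f_{k+1}=(I-\Pi)f_*+\Pi(I-E)(f_*-f_k).
$$
By (5.3), $\|f_*-f_\nu\|\le3\cdot8^{-\nu}\|f_*\|_{H^1}$. The final state is the response from rest to $f_\nu-f_*$. By (A.2), (5.6) and (5.1), its norm is at most
$$
C\,8^{-\nu}e^{\bar\mu T}\|u_0\|\le C(e/8)^\nu e^{-\omega T}\|u_0\|,
$$
with $C$ independent of $\nu$. Choose $\nu$, and then $n$, so large that the implemented controller gives
$$
\|u(T)\|\le\tfrac12e^{-\omega T}\|u_0\|.\tag{5.7}
$$

*The nonlinear plant.* Let $X=C([0,T];L^2)\cap L^2(0,T;H^2)$, and add a source $\mathsf f\in L^2(0,T;L^2)$ to the linearized plant. On each of the finitely many time slots, the input depends only on measurements from earlier slots. Applying (A.1) successively gives a unique closed-loop solution, with
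$$
\|u\|_X\le C\big(\|u_0\|+\|\mathsf f\|_{L^2L^2}\big).
$$

Take $\mathsf f=-uu_x$. By (A.3) and the contraction principle, small data give a solution with $\|u\|_X\le2C\|u_0\|$. By superposition and (5.7),
$$
\|u(T)\|\le\tfrac12e^{-\omega T}\|u_0\|+C'\|u_0\|^2\le e^{-\omega T}\|u_0\|
$$
whenever $\|u_0\|\le\varepsilon_0$. Repeating over periods proves the decay estimate. Uniqueness for a given input, applied slot by slot, gives closed-loop uniqueness. ∎

## 6. Conclusion

For the KS plant actuated at one end, time-invariant linear feedback cannot combine arbitrary rates with a fixed amount of uncertainty. Every $C^m$ ball about zero caps the attainable rate, and large balls cannot be stabilized at all. Periodic linear feedback attains every rate, locally for the nonlinear plant. It does so by passing a stored signal through the plant a second time, which replaces the transfer matrix by its almost coefficient-independent determinant.

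We have not determined the best exponent in Theorem 1.1(i), or the smallest $B_m$. The proof of that theorem uses compactly supported perturbations and two distinct decay rates. It therefore says nothing about analytic coefficient classes or second-order plants.

## Appendix A. Well-posedness

Self-adjointness of $A$ and compactness of its resolvent are proved in [1, Section 2.1]. For $\phi\in D(A)$, the inequality $\|\phi'\|^2\le\|\phi\|\|\phi''\|$ gives
$$
\langle A\phi,\phi\rangle\le-\tfrac12\|\phi''\|^2+\bar\mu\|\phi\|^2 .
$$
The function $q=\phi'''+\lambda\phi'$ satisfies $q'=-A\phi$ and $\int q=\int\lambda\phi'$. Hence $|\mathcal C\phi|\le C(\|A\phi\|+\|\phi\|)$, with $C=C(B)$.

For $U\in\mathbb R^2$, let $\mathcal DU$ solve $L_\lambda\phi=\alpha\phi$ with the boundary data of (1.1). The proof of Lemma 5.1 bounds $\mathcal D:\mathbb R^2\to H^2$ uniformly in $\lambda$.

Let $U\in H^1(0,T)$ with $U(0)=0$. The *mild solution* with source $\mathsf f$ is $u=z+\mathcal DU$, where
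$$
z(t)=e^{tA}u_0+\int_0^te^{(t-t')A}\big(\mathcal D(\alpha U-U')+\mathsf f\big)(t')\,dt' .
$$
By the spectral theorem, the integral belongs to $L^2(0,T;D(A))$. Together with the energy inequality, this gives
$$
\|u\|_X+\|y-\mathcal Ce^{tA}u_0\|_{L^2(0,T)}\le C\big(\|u_0\|+\|U\|_{H^1}+\|\mathsf f\|_{L^2L^2}\big).\tag{A.1}
$$
The free output $\mathcal Ce^{tA}u_0$ is bounded by $C\|u_0\|$ on $[\tau,T]$. So all measurements used by the controller are well defined.

Suppose that $u_0=0$, $\mathsf f=0$, and $U$ is supported in $[0,2\tau]$. Integration by parts gives, for $t\ge3\tau$,
$$
u(t)=\int_0^{2\tau}(\alpha-A)e^{(t-t')A}\mathcal DU(t')\,dt',\qquad \|u(t)\|\le Ce^{\bar\mu t}\|U\|_{L^2},\tag{A.2}
$$
with $C=C(B,\tau)$.

Finally, $\|\phi'\|_{L^\infty}\le C\|\phi\|_{H^2}$ yields
$$
\|uu_x-\tilde u\tilde u_x\|_{L^2L^2}\le C\big(\|u\|_X+\|\tilde u\|_X\big)\|u-\tilde u\|_X .\tag{A.3}
$$
A mild solution of (1.1) is one with $\mathsf f=-uu_x$. The difference $z$ of two such solutions $u,\tilde u\in X$ with the same input satisfies
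$$
\tfrac{d}{dt}\|z\|^2\le C\big(1+\|u\|_{H^2}+\|\tilde u\|^2\big)\|z\|^2 .
$$
Gronwall's inequality gives uniqueness.

## References

1. L. Bhan, M. Krstic, Y. Shi, Rapid Fredholm stabilization of the Kuramoto–Sivashinsky equation with unrestricted, spatially-varying anti-diffusion, arXiv:2610.08764 (2026).
2. W.-J. Liu, M. Krstic, Stability enhancement by boundary control in the Kuramoto–Sivashinsky equation, *Nonlinear Anal.* 43 (2001).
3. J.-M. Coron, Q. Lü, Fredholm transform and local rapid stabilization for a Kuramoto–Sivashinsky equation, *J. Differential Equations* 259 (2015).
4. I. Munteanu, M. Krstic, Gramian-induced Fredholm transformations for boundary feedback: linearized Kuramoto–Sivashinsky equation, arXiv:2612.07819 (2026).
5. H. Lhachemi, Local output feedback stabilization of a nonlinear Kuramoto–Sivashinsky equation, *IEEE Trans. Automat. Control* 68 (2023).
6. L. Chen, Z.-J. Han, K. Liu, Quantitative rapid observer-based feedback stabilization of the Kuramoto–Sivashinsky equation over general domain, arXiv:2612.07375 (2026).
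7. K. Wei, Quadratic stabilizability of linear systems with structural independent time-varying uncertainties, *IEEE Trans. Automat. Control* 35 (1990).
8. H. Kwakernaak, A condition for robust stabilizability, *Systems Control Lett.* 2 (1982).
9. A. Tannenbaum, Feedback stabilization of linear dynamical plants with uncertainty in the gain factor, *Internat. J. Control* 32 (1980).
10. V. Blondel, *Simultaneous Stabilization of Linear Systems*, Springer, 1994.
11. A. Shakouri, M. Heidema, H. J. van Waarde, Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback, arXiv:2608.19010 (2026).
12. P. P. Khargonekar, K. Poolla, A. Tannenbaum, Robust control of linear time-invariant plants using periodic compensation, *IEEE Trans. Automat. Control* 30 (1985).
13. D. E. Miller, Near optimal LQR performance for a compact set of plants, *IEEE Trans. Automat. Control* 51 (2006).
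14. P. Martin, L. Rosier, P. Rouchon, Null controllability of the heat equation using flatness, *Automatica* 50 (2014).
15. S. Arimoto, S. Kawamura, F. Miyazaki, Bettering operation of robots by learning, *J. Robotic Systems* 1 (1984).
16. A. Smyshlyaev, M. Krstic, *Adaptive Control of Parabolic PDEs*, Princeton University Press, 2010.
17. I. Karafyllis, M. Krstic, K. Chrysafi, Adaptive boundary control of constant-parameter reaction-diffusion PDEs using regulation-triggered finite-time identification, arXiv:1805.08404 (2018).
18. M. Giaquinta, *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*, Princeton University Press, 1983.
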